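# On the Power of Quantum Examples and Adaptive Queries in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman (2009) showed that membership queries are useless in distribution-independent agnostic learning but useful under the uniform distribution. Quantum examples are a standard substitute for membership queries under the uniform distribution. We prove that in the agnostic model they do not help, even when the marginal distribution is fixed.

For every concept class and every marginal, an agnostic learner that uses quantum examples can be simulated efficiently with classical labeled examples and unlabeled quantum examples. Under the uniform distribution classical examples alone suffice, even if the learner can invert the unitary that prepares its examples. Consequently, parities and halfspaces are not efficiently agnostically learnable from uniform quantum examples unless learning parity with noise is easy for quantum computers. For parities we determine the exact noise rate, $0.446\ldots$, at which quantum examples stop being useful.

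We also show that, if quantum-secure one-way functions exist, every additional round of membership queries adds power, and quantum membership queries add more.

**Keywords:** agnostic learning, quantum example, membership query, adaptivity, separation

## 1. Introduction

An agnostic learner (Haussler, 1992; Kearns, Schapire, and Sellie, 1994) receives examples from an arbitrary joint distribution on points and labels. It must predict almost as well as the best function in a given class. Few classes are known to be efficiently learnable in this sense, so it is important to know which stronger kinds of access to the data make the task easier.

Feldman (2009) proved that membership queries give nothing to a learner that must work for all marginals. He also proved, assuming one-way functions, that they do help under the uniform marginal. Natural classes that benefit from queries under a fixed marginal include parities (Goldreich and Levin, 1989), decision trees (Gopalan, Kalai, and Klivans, 2008) and Gaussian halfspaces (Diakonikolas et al., 2024).

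Bshouty and Jackson (1999) introduced *quantum examples*, which are superpositions of labeled points. They showed that these can replace membership queries in learning DNF under the uniform distribution, because Fourier sampling does the job of the Goldreich–Levin algorithm. Fourier sampling tolerates random noise (Cross, Smith, and Smolin, 2015). It also tolerates arbitrary deterministic corruption of the labels. One would therefore expect quantum examples to replace queries in agnostic learning too.

Arunachalam and de Wolf (2018) defined quantum examples for arbitrary joint distributions. They showed that these save at most a constant factor in distribution-independent sample complexity (see also Isogai, Yoshida, and Murao, 2026). This says nothing about running time or about fixed marginals. Caro et al. (2024) pointed out that it is unclear how to Fourier sample from such examples, and obtained agnostic learners from a different oracle. The computational power of the standard oracle remained open. For halfspaces under the uniform distribution it is Open Problem 17 in the survey of Chatterjee (2026).

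### 1.1 Our Contribution

Our main result is that quantum examples do not help in agnostic learning, for any class and any marginal (Theorem 4). The simulation needs only classical labeled examples and copies of the unlabeled superposition. For the uniform distribution a quantum computer prepares that superposition by itself, and the reduction uses one classical example per quantum example. The result extends to learners that can apply the state-preparation unitary and its inverse (Theorem 8).

The theorem uses the fact that labels in the agnostic model may be random. Under the uniform distribution, an inverse-polynomial amount of randomness is enough (Remark 7).

As a consequence, assuming that learning parity with noise (LPN) is hard for quantum computers, there is no time-efficient learner for the halfspace problem above (Corollary 9). Chatterjee, Tharrmashastha, and Bera (2022) state an efficient agnostic learner for decision trees that uses a quantum example oracle. By the same corollary, such a guarantee for all label distributions and all preparation unitaries would give a polynomial-time quantum algorithm for noisy parities of $\log n$ variables.

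For parities our reduction is exactly tight. There is an explicit constant $\eta^*=0.446\ldots$ such that quantum examples suffice when the best parity has error below $\eta^*$, while above $\eta^*$ even weak learning is as hard as LPN (Theorem 10).

Our second result separates the stronger kinds of access (Theorem 11). Consider the classes that are efficiently agnostically learnable under the uniform distribution by a quantum computer. Write $\mathsf{EX}$ or $\mathsf{QEX}$ when it has classical or quantum examples, $\mathsf{MQ}_r$ when it has $r$ rounds of classical queries, and $\mathsf{MQ}$ or $\mathsf{QMQ}$ when it has unrestricted classical or quantum queries. Then

$$\mathsf{EX}=\mathsf{QEX}\subsetneq \mathsf{MQ}_1\subsetneq \mathsf{MQ}_2\subsetneq\cdots\subsetneq \mathsf{MQ}\subsetneq \mathsf{QMQ}.$$

The equality is unconditional. The separations assume quantum-secure one-way functions, and the learners in them work for every accuracy $\varepsilon$.

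Like the reductions of Feldman (2009) and Lange and Qiao (2025), our simulation runs the learner on a synthetic instance for which the stronger oracle can be imitated. It is known that random phases destroy the coherence of a state even when many copies are given (Ji, Liu, and Song, 2018; Brakerski and Shmueli, 2019; Tang, Wright, and Zhandry, 2025). We borrow the restriction to tuples of distinct points from that literature. Quantum examples have nonnegative amplitudes, however, so random phases are unavailable. Our new step is to randomize the label *probabilities*, so that the mean amplitude is independent of the label while the mean probability is not.

### 1.2 Organization

Section 2 gives definitions. Section 3 treats quantum examples, and Section 4 treats membership queries.

## 2. Preliminaries

Concepts and hypotheses are functions from $\{0,1\}^n$ to $\{-1,1\}$. We write $U$ for the uniform distribution, $\chi_s(x)=(-1)^{s\cdot x}$, and $\hat f(s)=\mathbf E_U[f\chi_s]$.

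### 2.1 Agnostic Learning Model

A distribution on labeled examples is a pair $A=(D,\phi)$, where $D$ is the marginal and $\phi(x)\in[-1,1]$ is the expected label of $x$. The correlation and the error of $h$ are

$$\mathrm{cor}(A,h)=\sum_x D(x)\phi(x)h(x),\qquad \Delta(A,h)=\frac{1-\mathrm{cor}(A,h)}2 .$$

Let $\Delta(A,\mathcal C)=\min_{c\in\mathcal C}\Delta(A,c)$.

**Definition 1** *An algorithm agnostically learns $\mathcal C$ over a set $\mathcal D$ of marginals if, for every $\varepsilon>0$ and every $A=(D,\phi)$ with $D\in\mathcal D$, it outputs with probability at least $2/3$ a classical description of some $h$ with $\Delta(A,h)\le\Delta(A,\mathcal C)+\varepsilon$. It is efficient if its running time and the time to evaluate $h$ are polynomial in $n$, $1/\varepsilon$ and the description length of concepts.*

Learners may be quantum algorithms, and they always have classical random examples. These can be used to select a nearly best hypothesis from a list. It therefore suffices to produce a list containing a hypothesis within $O(\varepsilon)$ of optimal, and the success probability can be raised to any constant by parallel repetition.

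A *weak* learner for $\mathcal C$ only has to achieve inverse-polynomial correlation when $\phi\in\mathcal C$.

### 2.2 Membership Queries

On query $x$, the oracle $\mathrm{MEM}(A)$ returns an independent label with mean $\phi(x)$. An *$r$-round* learner submits its queries in $r$ batches, each of which may depend on the earlier answers. We use the non-adaptive form of the Goldreich–Levin algorithm (see Feldman, 2007).

**Theorem 2 (Goldreich and Levin, 1989)** *There is a classical algorithm* `GL` *that, given $\theta>0$ and one round of queries to $\mathrm{MEM}((U,\phi))$, runs in time $\mathrm{poly}(n,1/\theta)$ and outputs a list that, with probability at least $0.99$, contains every $s$ with $|\hat\phi(s)|\ge\theta$.*

### 2.3 Quantum Access

The quantum example for $A$ and the unlabeled quantum example for $D$ are

$$|A\rangle=\sum_{x,b}\sqrt{A(x,b)}\,|x\rangle|b\rangle,\qquad |D\rangle=\sum_x\sqrt{D(x)}\,|x\rangle .$$

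For the label qubit we use the basis $e_0=(|1\rangle+|{-1}\rangle)/\sqrt2$, $e_1=(|1\rangle-|{-1}\rangle)/\sqrt2$, and we put $\psi(\alpha)=\cos\alpha\,e_0+\sin\alpha\,e_1$. Then

$$|A\rangle=\sum_x\sqrt{D(x)}\,|x\rangle\,\psi(\alpha(x)),\quad\text{where }\ \alpha(x)\in[-\tfrac\pi4,\tfrac\pi4]\ \text{ and }\ \sin2\alpha(x)=\phi(x). \tag{1}$$

A *preparation oracle* is a unitary that maps $|0\rangle$ to $|A\rangle$. A learner with such an oracle may apply it, its inverse and their controlled versions, and must succeed for every such unitary. A *quantum membership query* maps $|x\rangle|0\rangle$ to $|x\rangle\psi(\alpha(x))$. We ignore the exponentially small errors caused by finite precision.

**Theorem 3 (Lloyd, Mohseni, and Rebentrost, 2014; Kimmel et al., 2017)** *For $|\theta|\le\pi$, the unitary $e^{i\theta|\Psi\rangle\langle\Psi|}$ and its controlled version can be implemented efficiently, to error $\zeta$ in diamond norm, from $O(1/\zeta)$ copies of an unknown state $|\Psi\rangle$.*

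### 2.4 Cryptographic Assumptions

LPN with noise rate $\eta<1/2$ is the problem of finding $s$ from classical examples of $(U,(1-2\eta)\chi_s)$.

Section 4 uses a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ that is secure against quantum polynomial time. Such a generator exists if quantum-secure one-way functions do (Håstad et al., 1999; see Zhandry, 2012).

## 3. Agnostic Learning from Quantum Examples

**Theorem 4** *Let* `Alg` *agnostically learn $\mathcal C$ over $\mathcal D$ from quantum examples. Suppose that at accuracy $\varepsilon/20$ it uses $t$ examples, runs in time $T$, outputs at most $\ell$ bits and succeeds with probability at least $0.9$.*

*Then there is a quantum algorithm that achieves accuracy $\varepsilon$ over $\mathcal D$ with probability at least $0.8$, using $\mathrm{poly}(t,\ell,1/\varepsilon)$ classical examples and $O(t)$ copies of $|D\rangle$. It runs in time $T+\mathrm{poly}(n,t,\ell,1/\varepsilon)$ and uses the same hypotheses as* `Alg`*.*

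*Moreover, let $\tau=c_0\min\{1/t^2,\varepsilon^2/\ell\}$ for a small absolute constant $c_0$. If no $D\in\mathcal D$ gives any point probability more than $\tau$, then $t$ classical examples suffice.*

Here any classical examples used by `Alg` are counted as measured quantum examples.

### 3.1 Outline

We replace $A$ by a random distribution $A'$ with the same marginal, by choosing the angles in (1) independently. The error of a hypothesis on $A'$ is governed by the mean of $\sin2\alpha(x)$. Interference between different points is governed by the mean of $\psi(\alpha(x))$. We make the first mean proportional to $\phi(x)$ and the second a fixed vector.

Then $A'$ poses the same learning problem as $A$, up to scaling. But $|A'\rangle$ is now a vector that does not depend on the labels, plus independent mean-zero fluctuations. We show that these fluctuations can be generated from classical examples, even jointly over many copies. Points of large probability are treated separately, by estimating $\phi$ on them.

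### 3.2 The Relabeling

Fix $\beta\in(0,\pi/4)$. Let $\omega$ be the random angle that equals $\beta$ with probability $1/(1+\sqrt2\sin\beta)$ and $-\pi/4$ otherwise. Direct calculation gives

$$\mathbf E[\sin\omega]=0,\qquad \mathbf E[\sin2\omega]=\kappa(\beta):=\frac{1+\sin2\beta}{1+\sqrt2\sin\beta}-1\in(0,1). \tag{2}$$

Write $\kappa=\kappa(\beta)$ and $\mu=\mathbf E[\cos\omega]\ge1/\sqrt2$.

Let $H$ be an explicit set of points such that $D(x)\le\tau$ for all $x\notin H$. Let $\tilde\phi:H\to[-1,1]$ be an explicit table. Choose angles as follows.

- For $x\in H$, let $\alpha'(x)=\frac12\arcsin(\kappa\tilde\phi(x))$.
- For each $x\notin H$ independently, draw $b\in\{-1,1\}$ with mean $\phi(x)$, draw an independent $\omega$, and let $\alpha'(x)=b\omega$.

Let $A'=(D,\sin2\alpha')$. By (2), for every $x\notin H$,

$$\mathbf E[\sin2\alpha'(x)]=\kappa\phi(x),\qquad \mathbf E[\psi(\alpha'(x))]=\mu e_0 . \tag{3}$$

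**Lemma 5** *Let $e_H=\sum_{x\in H}D(x)|\tilde\phi(x)-\phi(x)|$. For every fixed Boolean function $g$ and every $\zeta>0$,*

$$\Pr\big[\,|\mathrm{cor}(A',g)-\kappa\,\mathrm{cor}(A,g)|>\zeta+\kappa e_H\big]\le2e^{-\zeta^2/(2\tau)} .$$

**Proof** The points of $H$ contribute at most $\kappa e_H$ to the difference. By (3), the other points contribute independent mean-zero terms, and the term of $x$ lies in an interval of length $2D(x)$. Since $\sum_{x\notin H}D(x)^2\le\tau$, Hoeffding's inequality gives the bound. ■

### 3.3 The Simulation

Let $\rho=\mathbf E\big[(|A'\rangle\langle A'|)^{\otimes t}\big]$. This is the state seen by a learner that receives $t$ quantum examples of the same random $A'$.

Put $m_x=\mathbf E[\psi(\alpha'(x))]$ and $\xi_x=\psi(\alpha'(x))-m_x$. The vectors $\xi_x$ are independent, have mean zero, and vanish on $H$. For $x\notin H$ we have $\|\xi_x\|^2=1-2\mu\cos\alpha'(x)+\mu^2\le1$. Define

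$$M=\sum_x\sqrt{D(x)}\,|x\rangle\, m_x .$$

By (3), $m_x$ can be computed from $x$, $H$ and $\tilde\phi$ without knowing $\phi$. So we can apply the isometry

$$|x\rangle\mapsto|x\rangle\big(m_x|0\rangle+\sqrt{1-\|m_x\|^2}\;e_0|1\rangle\big)$$

to $|D\rangle$ and measure the last qubit. This yields $M/\|M\|$ with probability $\|M\|^2\ge1/2$.

**Lemma 6** *There is a polynomial-time procedure that uses $t$ classical examples of $A$ and $t$ copies of $M/\|M\|$, and either fails or outputs a state. Its output, weighted by the probability of not failing, is within $2t\sqrt\tau$ of $\rho$ in trace norm.*

**Proof** Let $P$ project onto the tuples $(x_1,\dots,x_t)$ in which no point outside $H$ occurs twice. For every choice of the angles,

$$\big\|(I-P)|A'\rangle^{\otimes t}\big\|^2\le\binom t2\sum_{x\notin H}D(x)^2\le t^2\tau .$$

Hence $\|\rho-P\rho P\|_1\le2t\sqrt\tau$. We will produce $P\rho P$ exactly.

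Let $S$ be a set of $k\le t$ points outside $H$. For an injection $\pi:S\to[t]$, let $W_{S,\pi}$ be the tensor product that has $|x\rangle\xi_x$ in position $\pi(x)$ for each $x\in S$, and $M$ in all other positions. Put

$$V_S=P\sum_\pi W_{S,\pi},\qquad D_S=\prod_{x\in S}D(x).$$

We have $|A'\rangle=M+\sum_{x\notin H}\sqrt{D(x)}\,|x\rangle\xi_x$. In the expansion of its $t$-th tensor power, $P$ annihilates every term that uses some $\xi_x$ twice. Therefore $P|A'\rangle^{\otimes t}=\sum_S\sqrt{D_S}\,V_S$.

The vector $V_S$ is linear in each $\xi_x$ with $x\in S$ and does not depend on the others. If $S\ne S'$, then averaging over $\xi_x$ for an $x$ in their symmetric difference gives $\mathbf E[V_SV_{S'}^\dagger]=0$. Thus

$$P\rho P=\sum_S D_S\,\mathbf E[V_SV_S^\dagger]. \tag{4}$$

The procedure is as follows.

1. Draw $t$ classical examples $(x,b)$. Discard those with $x\in H$. For each of the others, draw $\omega$, put $\xi=\psi(b\omega)-\mu e_0$, and keep $(x,\xi)$ with probability $\|\xi\|^2$.
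2. Fail if two kept points coincide. Otherwise let $S$ be the set of kept points, let $k=|S|$, and call the kept vectors $\xi_x$.
3. Prepare the states $|x\rangle\xi_x/\|\xi_x\|$ for $x\in S$, and take $t-k$ copies of $M/\|M\|$.
4. In an auxiliary register prepare the uniform superposition of the $N_k=t!/(t-k)!$ injections $\pi:S\to[t]$. Controlled on $\pi$, move the state of each $x\in S$ to position $\pi(x)$, and fill the other positions with the copies of $M/\|M\|$.
5. Measure $\{P,I-P\}$ and fail on the second outcome. Each $x\in S$ now occurs in exactly one position, so $\pi$ is computable from $S$ and the $t$ points. Use this to erase the auxiliary register.

Given $S$ and $(\xi_x)_{x\in S}$, the unnormalized output vector is

$$\frac{V_S}{\sqrt{N_k}\;\|M\|^{t-k}\prod_{x\in S}\|\xi_x\|}. \tag{5}$$

In step 1, the vector $\xi$ attached to a point $x$ has the same law as $\xi_x$ in the definition of $A'$. Since $\mathbf E\|\xi_x\|^2=1-\|m_x\|^2$, each example is discarded with probability $\sum_xD(x)\|m_x\|^2=\|M\|^2$. There are $N_k$ ways to assign the elements of $S$ to distinct examples. So the probability of keeping exactly $S$, with given vectors $(\xi_x)_{x\in S}$, is

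$$N_k\,\|M\|^{2(t-k)}\,D_S\prod_{x\in S}\Pr[\xi_x]\,\|\xi_x\|^2 .$$

Multiply this by the outer product of (5) with itself, and sum over $S$ and the vectors. The normalizing factors cancel and the result is (4). ■

**Proof of Theorem 4** Take $\beta=\pi/8$, for which $\kappa>1/10$.

If all point probabilities are known to be at most $\tau$, let $H=\emptyset$. Otherwise let $H$ be the set of points in a sample of size $O(\tau^{-1}\log(1/\tau))$. With probability $0.99$ it contains every $x$ with $D(x)>\tau$.

Let $\tilde\phi(x)$ be the average label of $x$ in a second sample of size $O(|H|/\varepsilon^2)$, or $0$ if $x$ does not occur there. Let $\tilde D$ be the empirical marginal of that sample. With probability $0.99$, the empirical probabilities of the elements of $H\times\{-1,1\}$ have total absolute error at most $\varepsilon/8$. Since $D|\tilde\phi-\phi|\le|D-\tilde D|+|\tilde D\tilde\phi-D\phi|$, we then have $e_H\le\varepsilon/4$. Fix such $H$ and $\tilde\phi$.

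Consider first an ideal run of `Alg` on $|A'\rangle^{\otimes t}$. Let $c\in\mathcal C$ be optimal for $A$. Apply Lemma 5 with $\zeta=\kappa\varepsilon/4$ to $c$ and to each of the fewer than $2^{\ell+1}$ possible hypotheses. If $c_0$ is small enough, then with probability $0.99$ all these functions $g$ satisfy

$$|\mathrm{cor}(A',g)-\kappa\,\mathrm{cor}(A,g)|\le\kappa\varepsilon/2 .$$

The marginal of $A'$ is $D$. So with probability $0.9$ the output $h$ satisfies

$$\mathrm{cor}(A',h)\ge\mathrm{cor}(A',c)-\varepsilon/10\ge\mathrm{cor}(A',c)-\kappa\varepsilon .$$

Together these give $\mathrm{cor}(A,h)\ge\mathrm{cor}(A,c)-2\varepsilon$, that is, $\Delta(A,h)\le\Delta(A,\mathcal C)+\varepsilon$.

This last event does not refer to $A'$. It therefore has probability at least $0.89$ when `Alg` is run on $\rho$. Our learner runs `Alg` on the output of Lemma 6, which lowers the probability by at most $2t\sqrt\tau\le0.01$. The required copies of $M/\|M\|$ are obtained from $O(t)$ copies of $|D\rangle$ with probability $0.99$. The total probability of success exceeds $0.8$. ■

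**Remark 7** *When $H=\emptyset$, the labels of $A'$ can be made almost deterministic. Given $\gamma\le1/8$, let $u=\arcsin\sqrt\gamma$ and $\beta=\pi/4-u$. At every point the less likely label of $A'$ then has probability at most $\gamma$, and*

$$\kappa=\frac{\cos u-\sin u}{1+\cos u-\sin u}\,\big(1-\tan\tfrac u2\big)\sin u\ \ge\ \frac{\sqrt\gamma}4 .$$

*So for marginals as in the last part of Theorem 4,* `Alg` *only needs to work on such distributions. It is run at accuracy $\varepsilon\sqrt\gamma/8$, and $\varepsilon^2$ is replaced by $\gamma\varepsilon^2$ in the definition of $\tau$.*

### 3.4 Preparation Oracles

**Theorem 8** *Suppose that $|D\rangle$ is prepared by a known efficient circuit. Then a learner that makes $q$ calls to a preparation oracle can be simulated efficiently with $O(q^2)$ quantum examples, losing at most $0.01$ in success probability. Hence, by Theorem 4, it can be simulated with polynomial overhead from classical examples.*

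**Proof** We build one valid oracle by exact amplitude amplification (cf. Høyer, 2000). Let $W$ be a circuit with $W|0\rangle=|R\rangle:=|D\rangle e_0$. By (1), $a=\langle R|A\rangle=\mathbf E_D[\cos\alpha]$ lies in $[1/\sqrt2,1]$.

Choose $\theta\in[\pi/3,\pi/2]$ with $1-\cos\theta=1/(2a^2)$, and let $z=e^{i\theta}-1$. Then $|za|=1$ and $1+z+z^2a^2=0$, so

$$e^{i\theta|R\rangle\langle R|}\,e^{i\theta|A\rangle\langle A|}\,|R\rangle=(1+z+z^2a^2)|R\rangle+za|A\rangle=za|A\rangle .$$

Thus $(za)^{-1}e^{i\theta|R\rangle\langle R|}e^{i\theta|A\rangle\langle A|}W$ is a preparation oracle.

With the two states held fixed, this expression is a Lipschitz function of $a$. By measuring $|R\rangle\langle R|$ on $O(q^2)$ examples, we estimate $a$ to within a small constant times $1/q$. By Theorem 3, each call, including inverse and controlled calls, can be implemented to the same accuracy from $O(q)$ examples. The errors add over the $q$ calls. ■

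### 3.5 Natural Concept Classes

**Corollary 9** *If parities or halfspaces are efficiently agnostically learnable over $U$ from quantum examples or a preparation oracle, then LPN with any constant noise rate is solvable in quantum polynomial time. If decision trees or DNF formulas are so learnable, the same holds for LPN restricted to parities of at most $\log n$ variables.*

**Proof** By Theorems 4 and 8 we may assume that the learner uses classical examples. The rest is a standard reduction (cf. Kalai et al., 2008).

In each case the class contains a function $c$ with $\hat c(s)\ge\theta=\Omega(1/\sqrt n)$. For halfspaces, take the majority of the variables of $s$ with ties broken to a fixed value, or its negation. In the other cases take $\chi_s$, which has a decision tree and a DNF of size at most $n$ when it involves at most $\log n$ variables.

Run the learner on the LPN examples with $\varepsilon=(1-2\eta)\theta/4$. Its hypothesis satisfies $\hat h(s)\ge\theta/2$. Applying `GL` to $h$ gives a list that contains $s$, and fresh examples identify it. ■

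### 3.6 The Exact Threshold for Parities

Define

$$\kappa^*=\max_{0\le\beta\le\pi/4}\kappa(\beta)=0.1078\ldots,\qquad \eta^*=\frac{1-\kappa^*}2=0.446\ldots$$

**Theorem 10** *Let $\zeta\in(0,1/2)$, and consider distributions $A$ with uniform marginal.*

1. *From $O(1/\zeta^2)$ quantum examples one can efficiently compute a list that contains any given $s$ with $\Delta(A,\chi_s)\le\eta^*-\zeta$, with probability at least $0.99$. So parities are efficiently agnostically learnable when the optimal error is at most $\eta^*-\zeta$.*
2. *Let $\zeta$ be constant and $p$ a polynomial. Suppose that an efficient algorithm, given quantum examples, finds $h$ with $\Delta(A,h)\le1/2-1/p(n)$ with probability $2/3$ whenever some parity has error at most $\eta^*+\zeta$. Then LPN with noise rate $\zeta$ is solvable in quantum polynomial time.*

**Proof** For every $\alpha\in[-\pi/4,\pi/4]$,

$$1+\sin2\alpha\le(1+\kappa^*)(1+\sqrt2\sin\alpha). \tag{6}$$

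For $\alpha\ge0$ this is the definition of $\kappa^*$. For $\alpha<0$ it follows from $\sin2\alpha\le\sqrt2\sin\alpha$ and $1+\sqrt2\sin\alpha\ge0$.

For part 1, apply (6) to the angle $\chi_s(x)\alpha(x)$ and average over $x$. Since $\mathrm{cor}(A,\chi_s)\ge\kappa^*+2\zeta$, we obtain

$$\mathbf E_U[\chi_s\sin\alpha]\ge\frac{2\zeta}{\sqrt2(1+\kappa^*)}\ge\zeta .$$

Apply the Hadamard transform to the first register of $|A\rangle$. By (1), the amplitude of $|s\rangle e_1$ is exactly this expectation. So a measurement returns $s$ with probability at least $\zeta^2$.

For part 2, let $A=(U,(1-2\zeta)\chi_s)$. Relabel it using $H=\emptyset$, $\tau=2^{-n}$ and the maximizing $\beta$. By Lemma 5, with probability $1-o(1)$,

$$|\mathrm{cor}(A',g)-\kappa^*\mathrm{cor}(A,g)|\le2^{-n/4}$$

for $g=\chi_s$ and for all possible hypotheses $g$. In that case $\Delta(A',\chi_s)=\eta^*+\kappa^*\zeta+o(1)\le\eta^*+\zeta$, so the algorithm's guarantee applies to $A'$. Every successful hypothesis then has $\hat h(s)\ge\mathrm{cor}(A,h)\ge1/p(n)$. Lemma 6 simulates the run from LPN examples with error $o(1)$, and we recover $s$ from $h$ as in Corollary 9. ■

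## 4. Agnostic Learning with Membership Queries

In this section the marginal is always uniform.

**Theorem 11** *Assume that quantum-secure one-way functions exist.*

1. *For every constant $r\ge0$ there is a class $\mathcal C_r$ that is efficiently agnostically learnable by a classical algorithm with $r+1$ rounds of membership queries, but has no efficient weak learner with $r$ rounds.*
2. *There is a class $\mathcal C_Q$ that is efficiently agnostically learnable with quantum membership queries, but has no efficient weak learner with classical membership queries.*

*Both lower bounds hold against quantum algorithms.*

### 4.1 Background and Outline

Feldman's separation, building on Elbaz et al. (2007), divides the domain into polynomially many parts. Each part carries a masked Hadamard encoding of the keys of all earlier parts. The number of parts limits the accuracy that his learner can reach.

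Our base class uses this arrangement with exponentially many parts. Their keys come from the tree of Goldreich, Goldwasser, and Micali (1986), in which a few internal keys determine all leaves to the left of a given one (as in Boneh and Waters, 2013).

We then hide the base class behind secret linear maps. Useful queries can be aimed only after a map has been learned. In $\mathcal C_r$ each map costs one round. In $\mathcal C_Q$ the map is found by Fourier sampling, in the manner of Simon (1997).

Servedio and Gortler (2004) separated quantum from classical queries in noise-free learning, and Canonne and Gur (2018) proved a round hierarchy for property testing. The additional requirement here is that the secrets must be recoverable from any labeling that is only slightly correlated with the concept.

### 4.2 The Construction

For a key $d\in\{0,1\}^n$, assign $d$ to the empty string and define $(d_{v0},d_{v1})=G(d_v)$. For a string $v$ of length at most $n$, let $L_d(v)$ consist of $|v|$ blocks. Block $j$ is $d_{v_1\cdots v_{j-1}0}$ if $v_j=1$, and $0^n$ otherwise. The class $\mathcal C_0$ consists of the functions

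$$g_d(z,x)=(-1)^{\text{first bit of }d_z}\;\chi_{L_d(z)}(x),\qquad z\in\{0,1\}^n,\ x\in\{0,1\}^{n^2}.$$

We use two properties.

- **(a)** From $v$ and $L_d(v)$ one can compute $g_d(z,x)$ whenever the first $|v|$ bits of $z$ lexicographically precede $v$. Indeed, let $j$ be the first position where they differ. The first $j-1$ blocks of $L_d(z)$ and $L_d(v)$ agree. Block $j$ of $L_d(v)$ is $d_{z_1\cdots z_j}$, which determines $d_z$ and the rest of $L_d(z)$.
- **(b)** If $v$ is chosen independently of a uniform $d$, then $(L_d(v),d_v)$ is computationally indistinguishable from $(L_d(v),d')$, where $d'$ is independent and uniform. To see this, replace the outputs of $G$ along the path to $v$ by uniform strings, one at a time from the root.

If $\mathcal C_{r-1}$ is defined on $\{0,1\}^N$, then $\mathcal C_r$ consists of the functions

$$(w,x)\mapsto g(Bw)\,\chi_B(x),\qquad w\in\{0,1\}^N,\ x\in\{0,1\}^{N^2}.$$

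Here $g\in\mathcal C_{r-1}$, and $B$ is an invertible $N\times N$ matrix over $\mathbb F_2$, also read as a string of $N^2$ bits.

Finally, identify the domain of $\mathcal C_0$ linearly with the field $\mathbb F$ of size $2^{n+n^2}$. The class $\mathcal C_Q$ consists of the functions on $\mathbb F^2$ given by

$$(y_1,y_2)\mapsto g_d(ay_1+a^2y_2),\qquad a\in\mathbb F\setminus\{0\}.$$

### 4.3 Hardness of Learning

Call a list of strings *$k$-separated* if any two of them are equal or differ in their first $k$ bits.

**Lemma 12** *Let $k=O(\log n)$. An efficient algorithm whose classical queries are always $k$-separated has negligible advantage in distinguishing $g_d$, for uniform $d$, from a random function.*

**Proof** Identify $k$-bit strings with integers. For $0\le v\le2^k$, let hybrid $v$ answer queries with prefix less than $v$ by $g_d$, and all other queries by a random function. There are polynomially many hybrids, so it suffices to compare hybrids $v+1$ and $v$. They differ only on the query with prefix $v$, and there is at most one such query. Write it as $(vz',x)$.

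By (a), all other answers can be computed from $L_d(v)$. In hybrid $v+1$ this one answer is computed from $L_d(v)$ and $d_v$. By (b) we may replace $d_v$ by an independent key $d'$. The answer is then

$$(-1)^{\text{first bit of }d'_{z'}}\;\chi_{L_d(v)L_{d'}(z')}(x).$$

The key $d'$ is used nowhere else, so $z'$ is chosen independently of it. By (b) again we may replace $d'_{z'}$ by a uniform string. The answer becomes a fresh random bit, which is hybrid $v$. ■

**Proof of the lower bounds in Theorem 11** Suppose that a learner achieves correlation $1/p(n)$ with probability $2/3$. We build a distinguisher with an oracle $O$.

It chooses the matrices, or the element $a$, uniformly at random. It runs the learner within its time bound, using $O$ in place of $g_d$. It then tests the hypothesis on $O(p^2)$ fresh uniform points, and accepts if the empirical correlation is at least $1/(2p)$. It also stops and accepts if its next query to $O$ would violate $k$-separation.

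Let $q$ bound the total number of examples, queries and test points, and put $\delta=q^22^{-k}$. Choose $k=O(\log n)$ so that $\delta$ is a sufficiently small constant.

If $O=g_d$, the distinguisher accepts with probability at least $0.6$. Now let $O$ be random. We show below that the learner's examples and queries violate separation with probability $O(\delta)$. The test points map to independent uniform inputs of $O$, so their prefixes are all new except with probability $\delta$. In that case their labels are independent of the hypothesis. The acceptance probability is therefore at most $0.2$, contradicting Lemma 12.

The remaining claim is information-theoretic. Since all queries are classical, we may treat the learner as an unbounded randomized algorithm, and we analyze it without early stopping.

*The class $\mathcal C_r$.* Number the matrices $B_1,\dots,B_r$ from the outside in. For an input $u^0$, define its images at levels $1,\dots,r$ by writing $u^{j-1}=(w^{j-1},x^{j-1})$ and setting $u^j=B_jw^{j-1}$. In *experiment $i$*, all $r$ matrices are drawn, and the answer to $u^0$ is

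$$R(u^i)\prod_{j\le i}\chi_{B_j}(x^{j-1})$$

for a random function $R$. The actual experiment is experiment $r$.

Regard the random examples as round $0$. Let $E_i$ be the event that the images of the points from rounds $0,\dots,i$ are $k$-separated at each of the levels $i,\dots,r$. Images of uniform points are uniform, so $E_0$ fails with probability at most $(r+1)\delta$.

On $E_i$, distinct images at level $i$ have distinct $w$-parts and hence distinct images at level $i+1$. Repeating this, they have distinct images at level $r$. So for fixed matrices, every transcript of rounds $0,\dots,i$ that satisfies $E_i$ has the same probability in experiments $i$ and $r$. The queries of round $i+1$ are chosen from that transcript. Hence $E_i\cap E_{i+1}$ also has the same probability in the two experiments.

In experiment $i$, each $B_j$ with $j>i$ is independent of the queries and of the earlier matrices. For $w\ne w'$, the vector $B_j(w\oplus w')$ is uniform and nonzero, so it starts with $k$ zeros with probability at most $2^{-k}$. Thus $E_{i+1}$ fails in experiment $i$ with probability at most $r\delta$.

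It follows that $\Pr[E_{i+1}]\ge\Pr[E_i]-r\delta$ in experiment $r$. Therefore $\Pr[E_r]\ge1-(r+1)^2\delta$, as required.

*The class $\mathcal C_Q$.* Compare with the experiment in which a random function on $\mathbb F^2$ gives the answers. There the queries are independent of $a$. The images of two distinct queries differ by a nonconstant polynomial in $a$ of degree at most two. This polynomial takes each value at most twice, so the images share their first $k$ bits with probability at most $4\cdot2^{-k}$.

Hence, with probability at least $1-2\delta$, all distinct queries have images with distinct prefixes. For fixed $a$, a transcript with this property has the same probability in both experiments. ■

### 4.4 Agnostic Learning of the Classes

**Proof of the upper bounds in Theorem 11** In each case we construct a list that contains a hypothesis whose correlation is within $O(\varepsilon)$ of optimal. The list always includes both constant functions.

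*The class $\mathcal C_0$.* If $\varepsilon<2^{-n}$, list all $2^n$ concepts. Otherwise let $g_d$ be optimal and put $\lambda(z)=\mathbf E_x[\phi(z,x)g_d(z,x)]$. Up to sign, $\lambda(z)$ is the Fourier coefficient of $\phi(z,\cdot)$ at $L_d(z)$. Call $z$ *good* if $\lambda(z)\ge\varepsilon$.

If at most $\varepsilon2^n$ strings are good, the optimal correlation is at most $2\varepsilon$ and a constant suffices. Otherwise let $Z$ be the set of the $\lceil\varepsilon2^n\rceil$ largest good strings.

Draw $O(1/\varepsilon)$ random strings $z$. In a single round, run `GL` with threshold $\varepsilon$ on each $\phi(z,\cdot)$. For each $z$, each returned string $L$ and each sign $b$, list the hypothesis that applies (a) to $(z,L)$ on inputs $(z',x)$ with $z'<z$, and equals $b$ elsewhere.

With probability at least $0.9$, some pair has $z\in Z$ and $L=L_d(z)$. With the better sign, its hypothesis loses correlation at most

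$$2^{-n}\sum_{z'\ge z}\lambda(z')\le\varepsilon+2^{-n}|Z|\le3\varepsilon .$$

*The class $\mathcal C_r$.* Let $g(Bw)\chi_B(x)$ be optimal. We may assume that its correlation is at least $2\varepsilon$. Then for at least an $\varepsilon$ fraction of the strings $w$, the Fourier coefficient of $\phi(w,\cdot)$ at $B$ has absolute value at least $\varepsilon$. One round of `GL` on $O(1/\varepsilon)$ random strings $w$ gives a list that contains $B$ with probability at least $0.9$.

For each invertible candidate $B'$, let $A_{B'}$ be the distribution of $(B'w,\;b\,\chi_{B'}(x))$, where $((w,x),b)\sim A$. Its marginal is uniform. A query $v$ to $A_{B'}$ is simulated by querying $(B'^{-1}v,x)$ for a uniform $x$ and multiplying the answer by $\chi_{B'}(x)$. For every $h$,

$$\mathrm{cor}(A_{B'},h)=\mathrm{cor}\big(A,\;h(B'w)\chi_{B'}(x)\big).$$

Run the $r$-round learner for $\mathcal C_{r-1}$ on all the $A_{B'}$ in parallel, and list the resulting functions $h(B'w)\chi_{B'}(x)$. This takes $r+1$ rounds, and polynomial time because $r$ is constant.

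*The class $\mathcal C_Q$.* Make two quantum queries on the uniform superposition of the points $y$, with two separate label qubits. The component along $e_0\otimes e_1$ is

$$\frac1{|\mathbb F|}\sum_y\cos\alpha(y)\sin\alpha(y)\,|y\rangle=\frac1{2|\mathbb F|}\sum_y\phi(y)\,|y\rangle .$$

After a Hadamard transform, we therefore observe each index $s$ with probability at least $\hat\phi(s)^2/4$.

By an efficient linear change of coordinates, write the parities on $\mathbb F^2$ as $(-1)^{\mathrm{Tr}(s_1y_1+s_2y_2)}$. The spectrum of the optimal concept $g_d(ay_1+a^2y_2)$ is supported on the pairs $(ba,ba^2)$ with $b\in\mathbb F$.

Suppose that $\sum_{b\ne0}\hat\phi(ba,ba^2)^2\le\varepsilon^2$. By Cauchy–Schwarz the optimal correlation is at most $|\mathbf E\phi|+\varepsilon$, so a constant suffices. Otherwise, with probability at least $0.9$, one of $O(1/\varepsilon^2)$ samples $(s_1,s_2)$ has $s_1\neq 0$ and $s_2/s_1=a$.

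For each nonzero candidate $a'$, run the learner for $\mathcal C_0$ on the image of $A$ under $y\mapsto a'y_1+a'^2y_2$. This image has uniform marginal, and a query to it is simulated by querying a random preimage. List each resulting hypothesis composed with this map. Composition preserves correlation, so the list contains a nearly optimal hypothesis. ■

**Remark 13** *If the labels are promised to be deterministic, then $\mathcal C_0$ is agnostically learnable from quantum examples. Measuring $z$ and Fourier sampling $x$ gives a pair $(z,L_d(z))$ with $z\in Z$ with probability at least $\varepsilon^3/2$, and this replaces* `GL`*. By Theorems 4 and 11, the class is not efficiently learnable from quantum examples without the promise. Feldman (2009) proved that the deterministic and general versions of agnostic learning are equivalent in the distribution-independent setting. For uniform quantum examples they are inequivalent, assuming quantum-secure one-way functions.*

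## 5. Discussion

Fixing the marginal is enough to make membership queries useful in agnostic learning. It is not enough for quantum examples, which help only if the label probabilities are restricted as well. The reason is that $\phi=2\sin\alpha\cos\alpha$ is a product of two amplitudes at the same point. Two quantum queries can form this product, as in Section 4.4, whereas two quantum examples almost never meet at the same point.

The classes of Section 4 are artificial, and we do not know a natural class that needs adaptive queries for agnostic learning. It would also be interesting to find the analogue of the threshold $\eta^*$ for halfspaces and decision trees.
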